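# EML Trees Simulate Neural Networks with a Square Root in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trees built from the EML (Exp-Minus-Log) function are closed-form expressions, and they are known to be universal approximators. Unlike a neural network, a tree cannot reuse an intermediate value, so writing out a network with $t$ neurons can give a tree of size exponential in $t$. We show that the true worst-case cost is $\exp(t^{1/2+o(1)})$, where cost accounts for size and numerical range. Every layered network with $t$ neurons, a standard analytic activation, and polynomially bounded weights and values lies uniformly within $2^{-t}$ of a real EML tree of cost $\exp(O(\sqrt t\log^2t))$. This holds at any depth and in any dimension. Conversely, some networks of width two require cost $\exp(\Omega(\sqrt t))$ even at constant error. For finite-precision computations with $t$ Boolean gates, the two bounds meet at $\exp(\Theta(\sqrt t))$.

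## 1 Introduction

Approximation theory asks which functions a model class can represent, and how large the model must be. Once two classes are known to be universal, one wants to compare them directly: if a function has a small model of the first kind, how small a model of the second kind does it have?

This comparison underlies symbolic approaches to interpretable machine learning, where a trained network is often replaced by a formula [4, 5]. A network computes a feature once and uses it many times, whereas a formula must write it out again at every use.

We study this question for the function
$$\operatorname{EML}(u,v)=e^u-\ln v \tag{1}$$
of Odrzywołek [1]. Over the complex numbers, it generates the elementary functions from the constant $1$. Germany, Abdo and Bakarji [2] added six real parameters to each copy of (1). Following the theory of $\tanh$ networks in [3], they proved that the resulting trees are universal in Sobolev spaces. Their size bound depends on the smoothness of the target and is exponential in the dimension. Formulas for smoothness classes are also studied in [6, 7]. Such results cannot exploit the fact that a target is computed by a small network. Kratsios et al. [8] do exploit computational structure, but they compile circuits into networks, where reuse is free.

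Unrolling a $\tanh$ network with $t$ neurons gives a tree of size $\exp(O(t))$. In the other direction, Khovanskii's bound on the number of zeros [13] yields only a polynomial lower bound. The Boolean version of the question has a similar gap. Circuits with $t$ gates have formulas of size $\exp(O(t/\log t))$ [9], and to our knowledge no superpolynomial lower bound is known. Williams [10] and Shalunov [12], using the algorithm of Cook and Mertz [11], obtained a square root in the exponent for branching programs. The standard conversion of a branching program to a formula loses this gain.

For EML trees we determine the exponent. Our contributions are the following.

- We prove that networks with $t$ neurons are uniformly approximated by EML trees of cost $\exp(O(\sqrt t\log^2t))$, and that $\exp(\Omega(\sqrt t))$ is necessary (Theorem 1).
- We prove the sharp bound $\exp(\Theta(\sqrt t))$ for Boolean circuits. This covers finite-precision networks of any architecture (Theorem 2).
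- We show that both size upper bounds hold for the original function (1), with no parameters (Corollary 1).
- We show that the variant with absolute values proposed in [2] simulates networks at polynomial cost. The two atoms share an approximation theorem in [2], but they differ superpolynomially in power (Corollary 2).

## 2 Simulation Theorem

We use the *atom* of [2],
$$\operatorname{EML}_\theta(u,v)=\theta_1e^{\theta_2u+\theta_3}+\theta_4\ln(\theta_5v+\theta_6),\qquad\theta\in\mathbb R^6. \tag{2}$$
An *EML tree* is a binary tree of atoms, each with its own parameters, whose leaves are coordinates of $x$. Its *size* $N$ is the number of atoms.

A tree has *range* $P\ge1$ on a set $\Omega$ if its parameters have modulus at most $e^P$ and, at every atom and every $x\in\Omega$,
$$|\theta_2u+\theta_3|\le P,\qquad e^{-P}\le\theta_5v+\theta_6\le e^P .$$
Its *cost* on $\Omega$ is $N+P$, with $P$ minimal. The range is measured on a logarithmic scale, and it does not limit the number of digits in the parameters.

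An activation $\sigma:\mathbb R\to\mathbb R$ is *admissible* if it is not affine and extends holomorphically, with at most polynomial growth, to a strip $|\operatorname{Im}z|<\rho_0$. Examples are $\tanh$, the logistic function, softplus, GELU, SiLU and $\sin$.

A *network* computes $f(x)=y_L\in\mathbb R$ from $y_0=x\in[0,1]^d$ by
$$y_i=\Phi_i(y_{i-1})=\sigma(W_iy_{i-1}+b_i)+V_iy_{i-1}+c_i\in\mathbb R^{w_i}.$$
This includes ordinary, residual and affine layers. Fix $a\ge1$. Let $\mathcal N(t)$ be the set of functions computed by networks with $w_0+\dots+w_L\le t$ whose weights, biases and neuron values on $[0,1]^d$ have modulus at most $t^a$. For ordinary $\tanh$ networks, the bound on the values is automatic after increasing $a$. The networks may be dense, and their Lipschitz constants may be exponential in $t$.

### 2.1 Statement of the Theorems

**Theorem 1 (Simulation of networks).** *Let $\sigma$ be admissible and $a\ge1$. There are $C,c>0$ such that the following hold for all large $t$.*

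*(i) For every $f\in\mathcal N(t)$ there is an EML tree $T$ on $[0,1]^d$ with*
$$\|f-T\|_{L^\infty([0,1]^d)}\le2^{-t},\qquad \operatorname{cost}(T)\le\exp\big(C\sqrt t\,\log^2t\big).$$

*(ii) There is $f\in\mathcal N(t)$, with $d=1$ and width two, such that every EML tree $T$ of size $N$ and range $P$ on $[0,1]$ with $\|f-T\|_{L^\infty([0,1])}\le\frac12$ satisfies*
$$\log(2N)\,\log(2NP)\ge ct .$$
*In particular, its cost is at least $\exp(c\sqrt t)$.*

For computations in finite precision, the logarithmic factors disappear.

**Theorem 2 (Simulation of circuits).** *There are absolute constants $C,c>0$ such that the following hold for all large $t$. Let $\Omega=(2^{-k}\mathbb Z\cap[0,1))^d$ with $k\ge1$.*

*(i) Suppose that $f:\Omega\to[0,1)$ has at most $t$ binary digits, computed from the digits of $x$ by a Boolean circuit with at most $t$ gates, inputs included. Then some EML tree of cost at most $\exp(C\sqrt t)$ on $[0,1]^d$ is within $2^{-t}$ of $f$ on $\Omega$.*

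*(ii) If $d=1$, $k=t$, and $f(x)$ is the last digit of $x$, then every EML tree within $\frac14$ of $f$ on $\Omega$ has cost at least $\exp(c\sqrt t)$ on $\Omega$.*

### 2.2 Outline of the Proof

The tools are developed in Appendices A–E, and the theorems are proved in Appendices F and G.

The upper bounds start from a *lookup block*. It evaluates an arbitrary table, has size polynomial in the length of the table, and contains its argument only twice. The table is stored in a long composition of maps $z\mapsto(z^j+\delta_j)^{1/j}$, each close to the identity. Subtracting the second copy of $z$ reveals it. Expressions with two occurrences of a variable were used by van der Hoeven [15] to produce high-order cancellation. Rosenbloom [14] used two packed copies of a word in monotone real formulas.

We cut a circuit into groups of about $\sqrt t$ gates, as in [10, 12], and treat each group as a table. The tables have size $\exp(O(\sqrt t))$, and each of the $O(\sqrt t)$ groups multiplies the size of the formula by only a constant. Real inputs are digitized by further lookups. A median over shifted copies, in the spirit of [16], removes the errors at digit boundaries.

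This does not suffice for Theorem 1. A deep network may need on the order of $t$ digits at each neuron, so its direct Boolean implementation has at least $t^2$ gates, and the square root gains nothing. We therefore give the tables only the leading digits of a layer. They return a rough trajectory through the next several layers. Newton's method, applied to the whole trajectory in parallel as in [17], then restores full precision.

For the lower bounds, we approximate a tree of any depth by a rational function of degree $(2NP)^{O(\log 2N)}$ and count oscillations, as in [20]. We split the tree at a centroid, as in Brent's argument for arithmetic formulas [18]. The difficulty is that the path from the centroid to the root is now a long transcendental composition. We recover it by interpolation, at nodes that are themselves computed by formulas of half the size.

### 2.3 Corollaries and Remarks

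The following two statements are proved in Appendix H.

**Corollary 1 (No parameters).** *The size bounds of Theorems 1(i) and 2(i) also hold, with a larger $C$, for trees built from (1) with leaves $1,x_1,\dots,x_d$ in which every logarithm has a positive argument on $[0,1]^d$.*

To avoid negative arguments, [2] also proposes the atom
$$\theta_1e^{\theta_2u+\theta_3}+\theta_4\ln\big|\theta_5|v|+\theta_6\big|. \tag{3}$$
We define range and cost for it in the same way, using the new argument of the logarithm.

**Corollary 2 (Absolute values).** *Every $f\in\mathcal N(t)$ is uniformly within $2^{-t}$ of a tree of atoms (3) of cost $t^{O(1)}$. Hence, for some $c>0$, there are trees of atoms (3) of cost at most $n$ whose approximation within $\frac14$ by trees of atoms (2) requires cost $\exp(n^c)$, for all large $n$.*

**Remark 1.** The saving is due to the transcendental gates. The function in Theorem 1(ii) alternates between $\pm1$ at $2^{\Omega(t)}$ points, so a formula using only $+,-,\times,\div$ needs size $2^{\Omega(t)}$ to approximate it.

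**Remark 2.** A computation with $m$ additions, multiplications and comparisons of $q$-bit numbers is a circuit with $O(mq^2)$ gates. Theorem 2 gives it a tree of cost $\exp(O(q\sqrt m))$. This applies to quantized ReLU networks of any architecture.

## 3 Discussion

We have shown that turning a network with $t$ neurons into a real EML tree costs $\exp(t^{1/2+o(1)})$ in the worst case. The result concerns expressive power. The lookup block relies on cancellation of many digits, and we do not propose it as a numerical method.

Three questions remain open. The first is whether the factor $\log^2t$ in Theorem 1(i) can be removed. The second is whether that bound holds, in exact arithmetic, for ReLU networks or for networks that are not layered. The third is whether the range can be dropped from the lower bound. Theorem 1(ii) forces size $\exp(\Omega(\sqrt t))$ even when intermediate values as large as $\exp(\exp(\sqrt t))$ are allowed, but it gives no bound for unrestricted range.

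## References

1. A. Odrzywołek. The exp-log functions from a single binary operator. arXiv:2603.21852, 2026.
2. J. Germany, E. Abdo, J. Bakarji. EML trees are universal approximators. arXiv:2606.23179, 2026.
3. T. De Ryck, S. Lanthaler, S. Mishra. On the approximation of functions by tanh neural networks. *Neural Networks* 143, 2021.
4. A. Alaa, M. van der Schaar. Demystifying black-box models with symbolic metamodels. *NeurIPS*, 2019.
5. M. Cranmer et al. Discovering symbolic models from deep learning with inductive biases. *NeurIPS*, 2020.
6. S. B. Gashkov. Complexity of approximate realization of certain classes of functions of several variables by means of schemes and formulas in certain bases consisting of continuous functions. *Vestnik Moskov. Univ. Ser. 1*, no. 3, 1986.
7. A. Vozmishchev. Description complexity bounds for analytic approximations of Lipschitz functions. arXiv:2610.14893, 2026.
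8. A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning. arXiv:2606.26705, 2026.
9. M. Paterson, L. Valiant. Circuit size is nonlinear in depth. *Theoret. Comput. Sci.* 2, 1976.
10. R. Williams. Simulating time with square-root space. *STOC*, 2025.
11. J. Cook, I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*, 2024.
12. Y. Shalunov. Improved bounds on the space complexity of circuit evaluation. arXiv:2504.20950, 2025.
13. A. Khovanskii. *Fewnomials*. AMS, 1991.
14. A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Inform. Process. Lett.* 61, 1997.
15. J. van der Hoeven. Counterexamples to witness conjectures. *J. Symbolic Comput.* 41, 2006.
16. J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53, 2021.
17. Y. H. Lim, Q. Zhu, J. Selfridge, M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
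18. R. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM* 21, 1974.
19. D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *ACM National Conference*, 1968.
20. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
21. H. Karloff, W. Ruzzo. The iterated mod problem. *Inform. and Comput.* 80, 1989.
22. I. Wegener. *The Complexity of Boolean Functions*. Wiley–Teubner, 1987.
23. M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.

## A Notation

Throughout, $t$ is large and $\lambda=\log_2t$. Implied constants depend at most on $\sigma$ and $a$. We write $\|\cdot\|$ for the maximum norm and its operator norm, and $D(y,\rho)$ for an open complex disc.

Boolean gates have at most two inputs. Circuits handle numbers in fixed-point binary form and may contain hard-wired constants.

The degree of a rational function is the larger of the degrees of its numerator and denominator, in lowest terms. It is subadditive under $+,-,\times,\div$.

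A *formula* is a tree with variables at its leaves and gates $u+v$, $\alpha u+\beta$, $e^u$ and $\ln u$. It has *range* $P\ge1$ on a set if, on that set:

- all constants and values have modulus at most $e^P$;
- all arguments of $\exp$ and all values of $\ln$ are real and have modulus at most $P$.

## B Useful Definitions and Lemmas

We use two classical facts. First, the sum of $n$ integers with $n$ bits, and the product of two such integers, have Boolean circuits of polynomial size and depth $O(\log n)$ [22, Chapter 3]. Second, $S$ numbers can be sorted by a network of $\min$/$\max$ comparators of depth $O(\log S)$ [23].

**Lemma 1.** *Boolean circuits of size $t^{O(1)}$ and depth $O(\lambda^2)$ compute:*

*(a) the product of $t^{O(1)}$ matrices of dimensions $t^{O(1)}$ whose entries have $t^{O(1)}$ bits;*

*(b) $\sigma(z)$ and $\sigma'(z)$ to $t^{O(1)}$ digits, for $|z|\le t^{O(1)}$.*

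*Proof.* For (a), multiply exactly along a balanced tree. There are $O(\lambda)$ levels. All numbers have $t^{O(1)}$ bits, so each level has depth $O(\lambda)$.

For (b), the leading $O(\lambda)$ bits of $z$ determine a point within $\rho_0/4$ of $z$. They select, in depth $O(\lambda)$, a hard-wired Taylor polynomial at that point. By Cauchy's estimates, degree $t^{O(1)}$ and coefficients with $t^{O(1)}$ bits suffice. Compute the monomials by (a) and add them. ∎

The next lemma cuts a network with uneven widths into few segments.

**Lemma 2.** *Let $w_0,\dots,w_L$ be positive integers with sum at most $t$, and let $\beta\ge1$. One can go from $0$ to $L$ in $O(t/\beta+\lambda)$ jumps $i\to i+\ell$, each satisfying $\ell=1$ or $w_i\ell\le\beta$.*

*Proof.* The longest allowed jump from $i$ is $\ell_i=\max\{1,\lfloor\beta/w_i\rfloor\}\ge\beta/(2w_i)$. Put $R_0=0$ and $R_{r+1}=\max_{i\le R_r}(i+\ell_i)$, stopping at the first $k$ with $R_k\ge L$. By induction, every index up to $\min\{R_r,L\}$ can be reached in at most $r$ jumps. It remains to bound $k$.

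Let $D_r=R_r-R_{r-1}\ge1$. For $1\le r\le k-2$ and $0\le j<D_r$, we have $\ell_{R_r-j}\le j+D_{r+1}$. Hence
$$\sum_{R_{r-1}<i\le R_r}w_i\ \ge\ \frac\beta2\sum_{j=0}^{D_r-1}\frac1{j+D_{r+1}}\ \ge\ \frac\beta2\ln\Big(1+\frac{D_r}{D_{r+1}}\Big)\ \ge\ \frac\beta2\Big(\ln2+\frac12\ln\frac{D_r}{D_{r+1}}\Big).$$
Sum over $r$. The logarithms telescope and $D_{k-1}\le t$, so $t\ge\frac\beta2\big((k-2)\ln2-\frac12\ln t\big)$. ∎

## C Required Building Blocks

### C.1 Basic Operations

**Lemma 3.** *A formula with $n\ge1$ gates and range $P$ equals an EML tree of size at most $3n$ and range $O(P)$.*

*Proof.* An atom with $\theta_1=\theta_2=\theta_3=0$ ignores $u$. One with $\theta_4=\theta_5=0$ and $\theta_6=1$ ignores $v$. We fill ignored slots with $x_1$. Thus $\exp$ and $\ln$ take one atom each. With $R=e^P$, the identities
$$\alpha u+\beta=2R^2\ln e^{(\alpha u+\beta)/(2R^2)},\qquad u+v=e^{\ln(u+2R)}+R\ln e^{v/R-2}$$
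take two and three atoms. They use each argument once and have range $O(P)$. ∎

### C.2 The Lookup Block

**Lemma 4.** *Let $K\ge2$ be an integer and let $g:[0,1]\to[0,1]$ be any function. There is a formula $\Lambda_g(u)$ with $O(K^3)$ gates and range $O(K^3)$ on $[0,1]$ such that:*

- *the variable $u$ occurs exactly twice;*
- *$\Lambda_g$ maps $[0,1]$ into $[0,1]$;*
- *$|\Lambda_g(u)-g(u)|\le2^{-K}$ whenever $g$ is affine on $[u-\frac1K,u+\frac1K]\cap[0,1]$.*

*Proof.* Put $\eta=2^{-K}/4$, $m=K^3$ and $\tilde g=\eta+(1-2\eta)g$. Let
$$\pi(u)=\mathbb E\,\tilde g(X/m),\qquad X\sim\operatorname{Bin}(m,u),$$
be the Bernstein polynomial of $\tilde g$. It maps $[0,1]$ into $[\eta,1-\eta]$.

Suppose that $\tilde g$ agrees with an affine function on the stated interval. That function has slope at most $K$ in modulus, so it differs from $\tilde g$ by at most $K+1$ on $[0,1]$. Its expectation at $X/m$ is $\tilde g(u)$. Hoeffding's inequality gives
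$$|\pi(u)-\tilde g(u)|\le2(K+1)e^{-2K}\le2\eta .$$
Since $|\tilde g-g|\le\eta$, it now suffices to approximate $\pi$ within $\eta$ on $[0,1]$.

Substituting $u=(1+u)-1$ and $1-u=2-(1+u)$, we can write
$$\pi(u)=\sum_{j=1}^{m+1}c_j(1+u)^{j-1},\qquad\sum_j|c_j|\le5^m.$$
Put $z=\exp(-\ln(1+u))\in[\frac12,1]$ and $v_j(z)=c_jz^{1-j}$. Then $\pi(u)=\sum_jv_j(z)$. On $[\frac14,2]$, both $\sum_j\sup|v_j|$ and $\sum_j\sup|v_j'|$ are at most $A=4m\cdot20^m$.

Let $\delta=\eta/A^2$. The flow of $\dot z=v_j(z)$ for time $\delta$ is
$$\varphi_j(z)=(z^j+j\delta c_j)^{1/j}=\exp\Big(\tfrac1j\ln\big(e^{j\ln z}+j\delta c_j\big)\Big).$$
This formula has seven gates and one occurrence of $z$. Let $H=\varphi_{m+1}\circ\dots\circ\varphi_1$.

The concatenated flows move the starting point by at most $\delta A\le\frac14$, so they stay in $[\frac14,2]$. Integrating the velocities along them gives
$$\Big|H(z)-z-\delta\sum_jv_j(z)\Big|\le\delta\cdot A\cdot\delta A=\delta\eta .$$
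Hence $\Lambda_g(u)=(H(z)-z)/\delta$ is within $\eta$ of $\pi(u)$. All powers in this formula lie in $[4^{-m-1},2^{m+1}]$, and $\ln(1/\delta)=O(m)$. So its range is $O(m)$. ∎

### C.3 The Median

**Lemma 5.** *For odd $S\ge3$ and $\tau\ge1$, some formula with $S^{O(1)}$ gates and range $O(\tau+\log S)$ on $[0,1]^S$ is within $2^{-\tau}$ of the median.*

*Proof.* Take a sorting network of depth $D=O(\log S)$. Replace $\max$ and $\min$ by
$$\tfrac12\Big(u+v\pm\sqrt{(u-v)^2+\xi^2}\Big),\qquad\xi=2^{-\tau}/D.$$
Exact comparators are $1$-Lipschitz in the maximum norm, and each layer adds an error of at most $\xi/2$. All values therefore stay within $2^{-\tau-1}$ of the exact ones.

In particular, $w=u-v$ satisfies $|w|\le\frac32$, and we may compute $w^2=e^{2\ln(w+2)}-4w-4$. The square root is $\exp(\frac12\ln(\cdot))$. Each comparator uses its inputs $O(1)$ times, so unrolling gives $2^{O(D)}$ gates. ∎

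## D Constructing Formulas from Programs

**Definition 1.** A *$B$-program* is a directed acyclic graph whose nodes hold words of $B$ bits. Some sources are inputs. Every other node holds an arbitrary function of at most $B$ specified bits of its predecessors, each of which supplies at least one of these bits. The output is a specified list of bits of the nodes. The *weight* of a node is defined by
$$\omega(v)=1+4\sum_{u\to v}\omega(u).$$
The weight of the program is the largest weight of a node.

**Proposition 1.** *Let $d\le t$, $\sqrt t\le B\le t$ and $p=hB\le t^2$. Let $\Omega\subset[0,1]^d$ and $f:\Omega\to[0,1]$.*

*Suppose that for every $s\in[0,1)$ there is a $B$-program of weight at most $\omega$ with the following property. For $x\in\Omega$, when its $dh$ input words hold the first $p$ binary digits of the numbers $(x_i+s)/2$, it outputs a number in $[0,1)$ that has at most $t^2$ digits and is within $\varepsilon$ of $f(x)$.*

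*Then some formula with $\omega\,2^{O(B+h)}$ gates and range $2^{O(B)}$ on $[0,1]^d$ is within $\varepsilon+2^{-2t}$ of $f$ on $\Omega$.*

*Proof.* All lookup blocks use $K=2^{3B}$, and we put $\eta=2^{-K}$. We identify a word with the number in $[0,1)$ having those binary digits.

**Step 1. Shifts.** Let $S=2dh+1$ and consider the shifts $s\in\{0,\frac1S,\dots,\frac{S-1}S\}$. Call $s$ *good* for $x$ if
$$\operatorname{dist}\big(2^{Bj-1}(x_i+s),\mathbb Z\big)\ge\frac1{2S}\qquad(1\le i\le d,\ 1\le j\le h). \tag{4}$$
Since $S$ is odd, multiplication by $2^{Bj-1}$ permutes the shifts modulo $1$. Each pair $(i,j)$ therefore excludes at most one shift. So for every $x$, more than half of the shifts are good.

Fix $s$. For each node of its program we build a formula with values in $[0,1]$ on the whole cube. It will be within $\eta$ of the word at that node whenever $s$ is good for $x$.

**Step 2. Input words.** Let $g(u)=2^Bu-\lfloor2^Bu\rfloor$ and $\hat g(u)=2^{-B}\lfloor2^Bu\rfloor$. Put $u_0=(x_i+s)/2$ and $u_j=g(u_{j-1})$. The $j$-th word of $u_0$ is $\hat g(u_{j-1})$. By (4), $g$ is affine and $\hat g$ is constant at distance less than $2^{-B}/(2S)$ from $u_{j-1}$.

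Define $\tilde u_0=u_0$ and $\tilde u_j=\Lambda_g(\tilde u_{j-1})$. For large $t$ we have $2^p\eta+1/K<2^{-B}/(2S)$. Lemma 4 and induction then give
$$|\tilde u_j-u_j|\le2^B|\tilde u_{j-1}-u_{j-1}|+\eta\le(2^{Bj}-1)\eta .$$
Thus $\Lambda_{\hat g}(\tilde u_{j-1})$ is within $\eta$ of the $j$-th word. It has $O(2^hK^3)$ gates.

**Step 3. Other nodes.** Consider a node whose predecessors have formulas $F_1,\dots,F_r$, where $r\le B$. Assign distinct positions in $\{1,\dots,B\}$ to the bits that it reads.

Define $g_i(u)$ by rounding $u$ to the nearest word, placing the bits read from predecessor $i$ in their assigned positions, and putting zeros elsewhere. Then
$$F=\frac1B\sum_{i=1}^r\Lambda_{g_i}(F_i)\in[0,1].$$
For good $s$, this is within $\eta$ of a multiple of $2^{-B}/B$ that encodes all the bits read by the node.

Let $g_0$ round to the nearest such code and return the corresponding word of the node. Since $\eta+1/K<2^{-B}/(2B)$, the formula $\Lambda_{g_0}(F)$ has error at most $\eta$. It contains four copies of each $F_i$ and $O(BK^3)$ further gates. By induction, the formula of a node $v$ has $O(B2^hK^3)\,\omega(v)$ gates.

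**Step 4. Output.** Extract each output digit with one more lookup, and add the digits with weights $2^{-1},2^{-2},\dots$. This gives a formula $T_s$ with values in $[0,1]$. It is within $\varepsilon+\eta$ of $f(x)$ whenever $x\in\Omega$ and $s$ is good. Hence the median of the $S$ values $T_s(x)$ is within $\varepsilon+\eta$ of $f(x)$ for every $x\in\Omega$.

Apply Lemma 5 with $\tau=2t+1$. Since $t^{O(1)}\le2^{O(B)}$, the size is as claimed. Every lookup and the median receive arguments in $[0,1]$ at every point of the cube, so the range is $2^{O(B)}$. ∎

## E Approximating Trees by Rational Functions

**Proposition 2.** *Let $T$ be an EML tree in one variable, of size $N$ and range $P$ on $\Omega\subset[0,1]$. Then $T$ is within $\frac18$ on $\Omega$ of a rational function of degree $(2NP)^{O(\log 2N)}$ with no pole in $[0,1]$.*

### E.1 A Regularized Exponential

We will run parts of the tree backwards, so we first make every gate a bijection of $\mathbb R$. For an integer $M\ge10$, let
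$$E(u)=\frac{e^u}{1+e^{u-M}}+e^{-M}u,\qquad r(u)=\frac{1+|u|}{200M^2}.$$
On $\mathbb R$ we have $e^{-M}\le E'\le e^M$. Also $0<E(0)<1$.

**Lemma 6.** *For real $u$, the function $E$ is holomorphic on $D(u,r(u))$ and satisfies $|\log(E'(z)/E'(u))|\le\frac1{10M}$ there. The inverse $E^{-1}$ extends holomorphically to $D\big(E(u),\frac12E'(u)r(u)\big)$, with the same bound on the ratio of its derivatives.*

*Proof.* For the first claim it suffices to show that $|E''/E'|\le20M/(1+|u|)$ on the disc. Put $v=e^{z-M}$. Then
$$E'=e^{-M}+k,\qquad k=\frac{e^z}{(1+v)^2},\qquad\frac{k'}k=\frac{1-v}{1+v}.$$

If $|u|\le4M$, the disc lies in the strip $|\operatorname{Im}z|\le\frac14$. There $\operatorname{Re}v>0$ and $|\arg k|\le\frac34$. Hence $|E''|\le|k|\le|E'|$, which is enough.

If $|u|>4M$, then $|\operatorname{Re}z|\ge0.9|u|$ on the disc, so $|v|\le\frac12$ or $|v|\ge2$. Hence $|k'|\le3|k|$ and
$$e^M|k|\le4e^{3M-0.9|u|}\le4e^{-|u|/8}\le\tfrac12 .$$
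This gives $|E''/E'|\le24e^{-|u|/8}$, which is again enough.

In particular, $|E'(z)/E'(u)-1|<\frac12$ on the disc. So $E$ is injective there, and by Rouché's theorem its image contains the second disc. ∎

A *regular formula* has at most $M$ gates. Its leaves are $x$ or real constants, and its gates are
$$u+v,\qquad u-v,\qquad\alpha u\ \ (e^{-M}\le|\alpha|\le e^M),\qquad E(u),\qquad E^{-1}(u).$$
As a function of any one argument, each gate is a bijection of $\mathbb R$ whose inverse is again one of these gates. If the leaves have modulus at most $e^A$ with $A\ge0$, then all values have modulus at most $e^{A+2M^2}$.

### E.2 Interpolating a Chain

Let $F=g_m\circ\dots\circ g_1$ with $m\le M$. Suppose that each $g_j$ is $E$, $E^{-1}$, or an affine map whose slope has modulus in $[e^{-M},e^M]$, and that at least one is not affine.

For each nonaffine $g_j$, define $U_j(y)$ as follows, when $F$ is evaluated at $y$. It is the argument of $g_j$ if $g_j=E$, and the value of $g_j$ if $g_j=E^{-1}$. Fix $y\in\mathbb R$ and put
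$$\rho=\frac14\min_j\frac{r(U_j(y))}{|U_j'(y)|}.$$

Let $\gamma=10^{-3}$ and let $q\ge1$ be an integer. A *stencil* is a pair $\alpha=(j,c)$ with $g_j$ nonaffine and $c\in\mathbb R$. Its nodes, values and distance from $y$ are
$$Y_\nu^\alpha=U_j^{-1}\Big(c+\frac{\nu\gamma r(c)}q\Big),\qquad Z_\nu^\alpha=F(Y_\nu^\alpha)\quad(0\le\nu\le q),\qquad D_\alpha=\max_\nu|Y_\nu^\alpha-y| .$$
The nodes are monotone in $\nu$.

**Lemma 7.**

*(a) Every $F_j=g_j\circ\dots\circ g_1$ extends holomorphically to $D(y,\rho)$, and $\frac12<|F_j'(z)/F_j'(y)|<2$ there.*

*(b) If $j$ attains the minimum defining $\rho$, and $|c-U_j(y)|\le\gamma r(U_j(y))$, then $D_{(j,c)}\le24\gamma\rho$.*

*(c) If $D_\alpha<\rho$, then consecutive nodes of $\alpha$ are at least $\gamma\rho/q$ apart. Consequently, every stencil has $D_\alpha\ge\gamma\rho/2$.*

*Proof.* We write $u=U_j(y)$ for the index $j$ under consideration.

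(a) We show by induction that $|\log(F_j'(z)/F_j'(y))|\le j/(10M)$. Affine gates change nothing. By the induction hypothesis, $F_{j-1}$ maps $D(y,\rho)$ into the disc of radius $2\rho|F_{j-1}'(y)|$ about $F_{j-1}(y)$. This radius is at most $\frac12r(u)$ if $g_j=E$, and at most $\frac12E'(u)r(u)$ if $g_j=E^{-1}$. Lemma 6 completes the step.

(b) We have $r(c)\le2r(u)$. So the points $c+\nu\gamma r(c)/q$ lie within $3\gamma r(u)=12\gamma\rho|U_j'(y)|$ of $u$. By (a), their preimages lie within $24\gamma\rho$ of $y$.

(c) By (a), $|c-u|\le2\rho|U_j'(y)|\le\frac12r(u)$. Hence $r(c)\ge\frac12r(u)\ge2\rho|U_j'(y)|$. By (a) again, consecutive nodes are at least $\gamma r(c)/(2q|U_j'(y)|)\ge\gamma\rho/q$ apart. ∎

### E.3 Proof of Proposition 2

**Step 1. Regularization.** Write each atom with nine gates: four multiplications by parameters, three additions, one exponential and one logarithm. Replace $\exp$ by $E$ and $\ln$ by $E^{-1}$. Replace each multiplier of modulus less than $e^{-M}$ by $e^{-M}$.

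Let $M\ge P+1$. On $[-P-1,P+1]$ we have
$$|E(u)-e^u|\le e^{O(P)-M},\qquad\tfrac14e^{-P-1}\le E'(u)\le2e^{P+1}.$$
All values in $T$ have modulus at most $e^{O(P)}$ on $\Omega$. So, within distance $e^{-O(P)}$ of the original arguments, each new gate multiplies the existing error by at most $e^{O(P)}$ and adds at most $e^{O(P)-M}$.

Take $M=\lceil C_0NP\rceil$ with a large absolute constant $C_0$. We obtain a regular formula with at most $9N$ gates and constants of modulus at most $e^P$. It is within $\frac1{16}$ of $T$ on $\Omega$.

For $n\le M$ and an integer $b\ge2M^2$, consider the regular formulas with at most $n$ gates and constants of modulus at most $e^b$. Let $\Delta(n,b)$ be the least degree that suffices to approximate each of them within $e^{-b}$ on $[0,1]$ by a rational function with no pole there. Clearly $\Delta(0,b)=1$. We claim that
$$\Delta(n,b)\le b^{O(1)}\,\Delta(\lfloor n/2\rfloor,50b)\qquad(n\ge1). \tag{5}$$

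**Step 2. Splitting the formula.** Take such a formula with $n$ gates. Let $H$ be a minimal subformula with more than $n/2$ gates. Each child of $H$ has at most $n/2$ gates, and fewer than $n/2$ gates lie outside $H$.

If the top gate of $H$ is $E^{\pm1}$, let $y$ be its argument. Otherwise let $y=H$, which is a sum, difference or multiple of the children of $H$. For fixed $x$, the path from $y$ to the root is a chain $F$, whose affine maps depend on the subformulas attached to the path. The whole formula equals $F(y)$.

Put $\Delta'=\Delta(\lfloor n/2\rfloor,50b)$ and $\zeta=e^{-49b}$. In both cases, $y$ is within $\zeta$ of a rational function $\tilde y$ of degree at most $2\Delta'$.

If the path has no gate $E^{\pm1}$, then $F(y)=\kappa y+F(0)$. Here $\kappa$ is independent of $x$, $|\kappa|\le e^b$, and $F(0)$ is a regular formula with fewer than $n/2$ gates. Then (5) follows. We may therefore assume that Lemma 7 applies for each $x\in[0,1]$.

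We have $|U_j(y)|\le e^{2b}$. On $\mathbb R$, the moduli of $F'$ and of every $U_j'$ lie in $[e^{-b/2},e^{b/2}]$. It follows that $e^{-b}\le\rho\le e^{3b}$.

**Step 3. The stencils.** Choose a set $\mathcal G\subset[-e^{2b},e^{2b}]$ such that every $u$ in this interval is within $\gamma r(u)$ of $\mathcal G$. A geometric progression in $1+|u|$ gives $|\mathcal G|=O(bM^2)$. Take $q=5b$, and use all stencils $(j,c)$ with $c\in\mathcal G$. There are $O(b^3)$ of them, and this list does not depend on $x$.

For a node of the stencil $(j,c)$, both the argument and the value of gate $j$ are constants, of modulus at most $e^{3b}$. We obtain $Y_\nu^\alpha$ from the first constant by applying the inverses of $g_{j-1},\dots,g_1$. We obtain $Z_\nu^\alpha$ from the second by applying $g_{j+1},\dots,g_m$.

The path and its attached subformulas contain at most one gate of $H$, and gate $j$ has been omitted. So, as functions of $x$, both $Y_\nu^\alpha$ and $Z_\nu^\alpha$ are regular formulas with fewer than $n/2$ gates. Their values have modulus at most $e^{4b}$. Choose rational approximants $\tilde Y_\nu^\alpha$ and $\tilde Z_\nu^\alpha$ of degree at most $\Delta'$ and error at most $\zeta$.

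Let $L_\alpha$ be the value at $\tilde y$ of the polynomial of degree at most $q$ through the points $(\tilde Y_\nu^\alpha,\tilde Z_\nu^\alpha)$. Consecutive exact nodes are at least $\gamma e^{-b/2}/(200M^2q)\ge2e^{-b}$ apart. So the approximate nodes are at least $e^{-b}$ apart, and Lagrange's formula gives
$$|L_\alpha|\le e^{O(b^2)}\quad\text{for every stencil.} \tag{6}$$

**Step 4. Near stencils are accurate.** Fix $x$, and call $\alpha$ *near* if $D_\alpha\le100\gamma\rho=\rho/10$. For a near stencil, $\tilde y$ and all approximate nodes are within $\rho/9$ of $y$. By Lemma 7(c), consecutive approximate nodes are at least $\gamma\rho/(2q)$ apart.

By Lemma 7(a), $|F-F(y)|\le2e^b\rho$ on $D(y,\rho)$. Apply Hermite's remainder formula on circles about $y$ with radius tending to $\rho$. Each node contributes a factor of at most $(2\rho/9)/(8\rho/9)=\frac14$. So interpolating the exact values $F(\tilde Y_\nu^\alpha)$ gives an error of at most $e^b\rho\,4^{-q}$ at $\tilde y$.

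The data $\tilde Z_\nu^\alpha$ differ from these exact values by at most $2e^b\zeta$. The sum of the moduli of the Lagrange basis polynomials at $\tilde y$ is at most
$$\sum_{\nu=0}^q\frac{(2\rho/9)^q}{(\gamma\rho/(2q))^q\,\nu!\,(q-\nu)!}\le\Big(\frac{8e}{9\gamma}\Big)^q\le e^{8q}.$$
Finally, $|F(\tilde y)-F(y)|\le e^b\zeta$. Therefore
$$|L_\alpha-F(y)|\le e^{4b}4^{-5b}+3e^{41b}\zeta\le\tfrac12e^{-b}\quad\text{for every near stencil.} \tag{7}$$

**Step 5. Selecting a near stencil.** We use inverse-distance weights [19]. Put
$$\psi_\alpha=(\tilde Y_0^\alpha-\tilde y)^2+(\tilde Y_q^\alpha-\tilde y)^2,\qquad R=\frac{\sum_\alpha\psi_\alpha^{-Q}L_\alpha}{\sum_\alpha\psi_\alpha^{-Q}} .$$
The nodes are monotone, and $D_\alpha\ge\gamma\rho/2\ge8\zeta$. Hence $\frac12D_\alpha^2\le\psi_\alpha\le4D_\alpha^2$.

By Lemma 7(b), some stencil has $\psi_\alpha\le2304\gamma^2\rho^2$. A stencil that is not near has $\psi_\alpha\ge5000\gamma^2\rho^2$, so its normalized weight is at most $2^{-Q}$. By (6) and (7), an integer $Q=O(b^2)$ gives $|R-F(y)|\le e^{-b}$ for every $x\in[0,1]$.

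No denominator vanishes on $[0,1]$. Moreover, $R$ is an arithmetic expression of size $b^{O(1)}$ in rational functions of degree at most $2\Delta'$. This proves (5).

**Step 6. Conclusion.** Apply (5) $O(\log2N)$ times, starting from $n=9N$ and $b=2M^2$. The parameter $b$ stays below $M^{O(1)}$. The resulting degree is $M^{O(\log2N)}$, and the total error on $\Omega$ is at most $\frac1{16}+e^{-2M^2}\le\frac18$. ∎

## F Proof of Theorem 1

**Step 1. Parameters.** Let $f\in\mathcal N(t)$. By Cauchy's estimates, $\sigma'$ and $\sigma''$ grow at most polynomially on $\mathbb R$. So there is $G=t^{O(1)}$ with $G\ge2$ such that, for $\|y\|,\|y'\|\le t^a+1$,
$$\|D\Phi_i(y)\|\le G,\qquad\|\Phi_i(y')-\Phi_i(y)-D\Phi_i(y)(y'-y)\|\le G\|y'-y\|^2 . \tag{8}$$

Put $\beta=\sqrt t\,\lambda$ and $B=\lceil C_1\beta\lambda\rceil$, with a large constant $C_1$. Choose a multiple $p=hB=O(t\lambda)$ of $B$ such that $(4G)^{4t}2^{2-p}\le1$. Define
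$$\varepsilon_i=(4G)^i\,2^{2-p}\le(4G)^{-3t}\qquad(0\le i\le L).$$
Lemma 2 cuts the network into $O(\sqrt t/\lambda)$ segments.

Fix $s\in[0,1)$. We build a $B$-program that computes $y_i(x)$ within $\varepsilon_i$ at each cut $i$. For $i=0$, we double the given approximations of $(x_j+s)/2$ and subtract a $p$-digit approximation of $s$. This takes Boolean depth $O(\lambda)$.

Now consider a segment $i\to i+\ell$, and suppose that $Y$ has been computed with $\|Y-y_i\|\le\varepsilon_i$. If $\ell=1$, we evaluate $\Phi_{i+1}(Y)$ within $2^{-p}$, in depth $O(\lambda^2)$ by Lemma 1. The error is at most $G\varepsilon_i+2^{-p}\le\varepsilon_{i+1}$.

Otherwise $w_i\ell\le\beta$. Put $\Gamma=(2G)^\ell$, and note that $\Gamma^2\varepsilon_i\le8^{-t}$. A *guess* is a sequence $(Z_j)_{i\le j\le i+\ell}$, and its error is $\delta=\max_j\|Z_j-y_j\|$.

**Step 2. A rough trajectory from a table.** Truncate $Y$ to $\lceil\log_2(16\Gamma^2)\rceil=O(\ell\lambda)$ digits after the binary point. The truncated vector has $O(w_i\ell\lambda)$ bits, which is at most $B$ if $C_1$ is large.

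As a first guess, take the exact trajectory of this vector through the segment, rounded to $p$ digits. Each bit of the guess is a function of at most $B$ bits, so it is a single node of the program.

By induction along the segment, the trajectory stays within distance $1$ of the true one, so (8) applies. It gives
$$\delta\le G^\ell\Big(\frac1{16\Gamma^2}+\varepsilon_i\Big)+2^{-p}\le\frac1{4\Gamma}.$$

**Step 3. Restoring the precision.** Given a guess with $\delta\le1$, define a new guess by
$$Z_i'=Y,\qquad Z_j'=\Phi_j(Z_{j-1})+D\Phi_j(Z_{j-1})(Z_{j-1}'-Z_{j-1}).$$
This recurrence is affine in $Z'$. Its coefficients depend only on the old guess and have modulus $t^{O(1)}$.

By Lemma 1(b), all the coefficients can be computed in parallel to $O(t\lambda)$ digits. By Lemma 1(a), all the compositions of the resulting affine maps can be computed in parallel as well. Errors in the coefficients are amplified by at most $t^{O(t)}$. Thus depth $O(\lambda^2)$ suffices to obtain every $Z_j'$ within $2^{-p}$.

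By (8),
$$\|Z_j'-y_j\|\le G\|Z_{j-1}'-y_{j-1}\|+G\delta^2 .$$
The computed guess therefore has error
$$\delta'\le G^\ell\varepsilon_i+\ell G^\ell\delta^2+2^{-p}\le\Gamma(\delta^2+\varepsilon_i).$$
In terms of $\xi=2\Gamma\delta$, this implies $\xi'\le\max\{\xi^2,4\Gamma^2\varepsilon_i\}$. Initially $\xi\le\frac12$. After $\lceil\log_2p\rceil=O(\lambda)$ iterations,
$$\xi\le\max\{2^{-p},4\Gamma^2\varepsilon_i\}=4\Gamma^2\varepsilon_i .$$
Hence $\delta\le2\Gamma\varepsilon_i\le\varepsilon_{i+\ell}$, which completes the segment.

**Step 4. Constructing the EML tree.** We regard each Boolean gate as a node. A level of Boolean gates multiplies the largest weight by at most $9$. A level of table nodes multiplies it by at most $4B+1$. Each segment has at most one level of table nodes and $O(\lambda^3)$ levels of gates. So
$$\log\omega=O\big((\sqrt t/\lambda)\,\lambda^3\big)=O(\sqrt t\,\lambda^2),\qquad B+h=O(\sqrt t\,\lambda^2).$$

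Let $A$ be a power of two in $[4t^a,8t^a]$. With $O(\lambda)$ further levels, the program outputs $\frac12+f/A$ within $\varepsilon_L/A$. Apply Proposition 1 with $\Omega=[0,1]^d$, undo the normalization with one affine gate, and apply Lemma 3. The resulting tree has cost $\exp(O(\sqrt t\,\lambda^2))$. Its error is at most $\varepsilon_L+A2^{-2t}\le2^{-t-1}$. This proves (i).

**Step 5. The lower bound.** Since $\sigma$ is not affine, there is $u_0$ with $\sigma''(u_0)\ne0$. For small $\kappa>0$, the even function
$$g(y)=\sigma(u_0+\kappa y)+\sigma(u_0-\kappa y)$$
is strictly monotone on $[0,1]$. Let $\phi$ be the affine image of $g$ with $\phi(0)=-1$ and $\phi(\pm1)=1$. It maps each of $[-1,0]$ and $[0,1]$ homeomorphically onto $[-1,1]$.

Let $k=\lfloor(t-2)/2\rfloor$, and let $f$ be the $k$-th iterate of $\phi$, restricted to $[0,1]$. It is computed by $k$ layers of width two and an affine output layer. The weights and values are bounded independently of $t$, so $f\in\mathcal N(t)$. Moreover, $f$ takes the values $\pm1$ alternately at $2^{k-1}+1$ points.

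Suppose that $\|f-T\|_{L^\infty([0,1])}\le\frac12$. The rational function of Proposition 2 has alternating signs at these points and no pole in $[0,1]$. It therefore has at least $2^{k-1}$ zeros, and
$$(2NP)^{O(\log2N)}\ge2^{k-1}.$$
Taking logarithms proves (ii). ∎

## G Proof of Theorem 2

Let $B=2\lceil\sqrt t\rceil$ and $h=\lceil(k+4)/B\rceil=O(\sqrt t)$. Fix $s\in[0,1)$.

For $x\in\Omega$, the first $k+4$ digits of $(x_i+s)/2$ determine $x_i$. Indeed, we double, subtract a $(k+4)$-digit approximation of $s$, and round to the nearest multiple of $2^{-k}$. This takes $O(k)$ gates per coordinate. Since $dk\le t$, a circuit with $O(t)$ gates computes $f(x)$ from the shifted digits.

Order its gates topologically and cut them into $J=O(\sqrt t)$ groups of at most $B/2$ consecutive gates. The values of a group form a word that depends on at most $B$ bits of the inputs and of earlier groups. This is a $B$-program.

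Let $\Sigma_j$ be the total weight of the inputs and the first $j$ groups. Then $\Sigma_0=dh$ and $\Sigma_j\le5\Sigma_{j-1}+1\le6\Sigma_{j-1}$. Hence $\omega\le dh\,6^J=\exp(O(\sqrt t))$. Proposition 1 with $\varepsilon=0$, followed by Lemma 3, proves (i) with error $2^{-2t}$.

For (ii), the last digit alternates between $0$ and $1$ along the $2^t$ points of $\Omega$. If $R$ is the rational function of Proposition 2, then $R-\frac12$ changes sign at least $2^t-1$ times. Hence $\log(2N)\log(2NP)\ge c't$ for an absolute $c'>0$. ∎

## H Proofs of the Corollaries

### H.1 Proof of Corollary 1

Take the formula constructed above, before Lemma 3 is applied. Its error is at most $2^{-t-1}$. Let $n\ge t$ bound both its number of gates and its range.

Each gate is $e^{O(n)}$-Lipschitz in its arguments and constants, within distance $\frac12e^{-n}$ of their values. We may therefore round all constants to rationals with $O(n^2)$ bits, keeping every logarithm defined and changing the output by at most $2^{-t-1}$.

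We use the following identities from [1], the last two for $u>0$:
$$e^u=\operatorname{EML}(u,1),\qquad\ln u=\operatorname{EML}\big(1,e^{\operatorname{EML}(1,u)}\big),\qquad u-v=\operatorname{EML}(\ln u,e^v).$$
If $R>|u|$ is a constant and $\alpha>0$, then
$$u+v=R-((R-u)-v),\qquad-u=(R-u)-R,\qquad\alpha u=e^{\ln\alpha+\ln(u+R)}-e^{\ln\alpha+\ln R}.$$
Each subtraction here has a positive first argument, and each of $u,v$ occurs once.

For $R$ we take an iterated exponential of $1$, and for the additions inside the last identity we take a larger one. Each has $O(\log n)$ atoms. A positive integer with $O(n^2)$ bits is obtained by $O(n^2)$ steps $u\mapsto e^{\ln u+\ln(1+1)}$ and $u\mapsto u+1$. Rationals follow by taking logarithms and using negation, and $0=\ln1$.

Thus every gate is replaced by $n^{O(1)}$ atoms without duplicating its arguments. The total size is $n^{O(1)}$. ∎

### H.2 Proof of Corollary 2

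Atoms (3) agree with atoms (2) when $v$ and $\theta_5v+\theta_6$ are positive. So Lemma 3 holds for them, with $5n$ in place of $3n$, if $u+2R$ is first formed by an affine gate. They also provide the gate $|u|=e^{\ln(|u|+1)}-1$. It suffices to build a formula of polynomial size and range from sums, affine maps and absolute values.

As in Appendix F, but evaluating one layer at a time, we obtain for each $s$ a Boolean circuit of size $t^{O(1)}$. It computes $\frac12+f(x)/A$ within $\varepsilon_L/A$ from the first $p=O(t\lambda)$ digits of the numbers $(x_i+s)/2$. We use $S=2dp+1$ shifts, and define good shifts by (4) with $B=1$ and $h=p$. As before, more than half of them are good for each $x$.

**Step 1. Digits.** For $u=(x_i+s)/2$, put $z_0=2u-1$ and $z_{j+1}=2|z_j|-1$. For good $s$ and $0\le j<p$,
$$|z_j|\ge\operatorname{dist}(2^{j+1}u,\mathbb Z)\ge\frac1{2S}.$$
Hence $\operatorname{sgn}z_j=\frac12(|2Sz_j+1|-|2Sz_j-1|)$. The sign of $z_0$ gives the first digit of $u$. For $j\ge1$, the sign of $z_j$ tells whether digits $j$ and $j+1$ agree. So each output digit is computed from these signs by a NAND circuit with $m=t^{O(1)}$ gates.

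**Step 2. Evaluating a circuit in one register.** We store one gate in each digit position, an encoding of the kind used in [21]. Represent truth values by $\pm1$ and number the gates topologically, with the output last. Gate $k$ has value $a_k=\operatorname{sgn}A_k$, where $A_k\in\{-1,1,3\}$ is $1$ minus the sum of its two inputs. Put $A_{m+1}=2+a_m$.

Let $A_j^{(k)}$ be $A_j$ with the terms from gates $k,k+1,\dots$ omitted, and set
$$Y_k=\sum_{j=k}^{m+1}8^{-j}A_j^{(k)}.$$
Then $Y_1$ is an affine function of the input signs. The terms with $j>k$ contribute at most $\frac37 8^{-k}$ in modulus, so $\operatorname{sgn}Y_k=a_k$ for $k\le m$.

One operation $Y\mapsto Y+c\operatorname{sgn}Y$, with a suitable constant $c$, subtracts $2a_k$ from position $k$ and inserts the contributions of $a_k$ into the later positions. Position $k$ then holds $\pm1$. A second such operation, with $c=-8^{-k}$, clears it and gives $Y_{k+1}$.

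For $Y\ne0$ we have $|Y+c\operatorname{sgn}Y|=\big||Y|+c\big|$. Hence $|Y_{m+1}|=8^{-m-1}(2+a_m)$ is obtained from a single copy of $Y_1$ by $2m+1$ absolute values and $2m$ translations. This yields $a_m$.

**Step 3. Conclusion.** Add the output digits with their binary weights. Take the exact median over the shifts, using a sorting network of depth $O(\log S)$ with comparators $\frac12(u+v\pm|u-v|)$. Then undo the normalization. The formula has $t^{O(1)}$ gates and error at most $\varepsilon_L\le2^{-t}$. Its constants, and hence its values on the whole cube, have modulus at most $\exp(t^{O(1)})$.

This proves the first assertion. The second follows by applying it to the function of Theorem 1(ii). ∎
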